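\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thm*}{Theorem}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Marginal Independence and the Lov\'asz Local Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a form of the Lov\'asz local lemma that preserves independence exactly. Consider finitely many independent finite random variables, and bad events of probability at most $p$, each involving at most $k$ variables and sharing variables with at most $d$ events, itself included. If $3^{k+2}d^2p\le 1$, then one distribution avoids all the bad events and keeps the original marginal on every set of variables, however large, whose values cannot raise the probability of any bad event above $p$. A sharper version applies to $k$-CNF formulas in which each variable occurs at most $2^{k/4}/(3k)$ times. Their solutions carry a distribution that is exactly uniform on every set containing at most a tenth of each clause. These distributions lie in an explicit marginal independence model, which in general is neither graphical nor simplicial. Under the same hypotheses, the variety of this model remains smooth and irreducible when the bad cells are set to zero, and we compute its dimension.
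\end{abstract}

\maketitle

\section{Introduction}

Drton and Richardson \cite{DR} studied discrete marginal independence models given by bidirected graphs, and Boege, Petrovi\'c and Sturmfels \cite{BPS} studied those given by simplicial complexes. Ponce-Carri\'on and Sullivant \cite{PS} classified all marginal independence models by split closed order ideals of partial set partitions. They proved that the associated affine varieties are smooth and toric, and they found distributions on these varieties by starting from the uniform distribution. This starting point is lost when the table has structural zeros, that is, cells which are required to have probability zero \cite[Chapter 5]{BFH}. The variety can then become reducible and singular, and it may contain no distribution supported on all of the remaining cells.

For a large table whose zeros are given by local rules, even the existence of one remaining cell is a satisfiability problem. The standard sufficient condition is the local lemma of Erd\H{o}s and Lov\'asz \cite{EL}, and it is known to preserve independence approximately. Haeupler, Saha and Srinivasan \cite{HSS} bound the distortion of a marginal by a factor that grows exponentially with the number of bad events it touches. Such estimates underlie Moitra's counting algorithm \cite{Moitra}, and Harris \cite{Harris} proved sharper ones for the output of the Moser--Tardos algorithm \cite{MT}.

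Exact independence on a restricted support is known in other settings. Austrin and H\aa stad \cite{AH} obtained $t$-wise independence on random supports and on very dense supports, but the solution set in the local lemma is structured and usually exponentially sparse. For graphical models there are Shearer's hard-core measures \cite{Shearer,SS}, the finitely dependent colorings of Holroyd and Liggett \cite{HL}, and later constructions on other graphs and subshifts \cite{CT,Timar}. Our main result gives exact independence for general bad events. Its simplest form is the following.

\begin{thm*}
Let $X_1,\ldots,X_n$ be independent finite random variables with strictly positive joint distribution $\nu$. Let $B_1,\ldots,B_m$ be events of probability at most $p$. Suppose that each is determined by at most $k$ variables and shares a variable with at most $d$ of the events, itself included. If $3^{k+2}d^2p\le 1$, then there is a distribution $P$ such that
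\begin{enumerate}
\item the support of $P$ is the set of all outcomes in which no $B_i$ occurs, and
\item $P$ and $\nu$ have the same marginal on every $S\subseteq[n]$ for which $\nu(B_i\mid X_S=x_S)\le p$ for all $i$ and all $x_S$.
\end{enumerate}
\end{thm*}

For one fixed $S$, one can draw $X_S$ from $\nu$ and complete it by the ordinary local lemma. The point is that a single $P$ serves all of these sets, with no error and no bound on $n$ or on the size of $S$.

In Section \ref{sec:zeros}, we attach a split closed order ideal $\cc$ to the bad events and state the full result, Theorem \ref{thm:main}. It adds that $P$ lies in the model $\cm_\cc$, and it replaces $3^kp$ by a weight which can be much smaller. The improvement is needed for binary variables, where it gives:

\begin{thm*}
Consider a CNF formula in which each clause has $k$ distinct variables and each variable occurs in at most $\Delta$ clauses. Let $0\le t<k$, and suppose that
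\[
9k^2\Delta^2\sum_{j=0}^t\binom kj\le 2^k .
\]
Then the set of satisfying assignments is the support of a distribution that is uniform on every set of variables meeting each clause in at most $t$ variables.
\end{thm*}

In Section \ref{sec:resampling}, we introduce a signed version of Moser--Tardos resampling which maps the variety of $\cm_\cc$ to itself. It converges under a condition that is only linear in $d$. This extends the primeness and smoothness results of \cite{PS} to tables with structural zeros.

\begin{thm*}
In the setting of the first theorem, replace $3^{k+2}d^2p\le1$ by the weaker condition $e\,3^kdp\le1$. Then the ideal of the variety of $\cm_\cc$, together with the coordinates of the bad cells, generates a prime ideal, and its affine variety is smooth.
\end{thm*}

In Section \ref{sec:positive}, we show that the limit of the signed process is a probability distribution, which proves the main theorem. The bookkeeping uses the heaps of Cartier--Foata and Viennot \cite{CF,Viennot}, whose relation to resampling is known from \cite{Knuth,KS}. The positivity argument adapts Dobrushin's induction for polymer models \cite{Dobrushin,SS}.

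Section \ref{sec:models} gives consequences for simplicial, graphical and arbitrary marginal independence models. It also discusses the factor $d^2$, which we have not been able to reduce to the factor $d$ of the classical lemma.

\section{Structural Zeros and Split Closed Order Ideals}\label{sec:zeros}

This section describes the independence statements that survive when bad events are removed, and the quantity that measures the cost of removing one event.

Let $X_v$ take values in $[r_v]$. Write $\cR_S=\prod_{v\in S}[r_v]$ and $\cR=\cR_{[n]}$, and fix a strictly positive product distribution $\nu$ on $\cR$. We represent a tensor $P=(p_x)_{x\in\cR}$ by its density $g(x)=p_x/\nu(x)$. Let $E_Sg$ be the $\nu$-average of $g$ over the coordinates outside $S$. This is the density of the marginal of $P$ on $S$. Functions on $\cR_S$ are also regarded as functions on $\cR$.

We recall the language of \cite{PS}. The poset $P\Pi_{n,2}$ consists of the unordered lists $\pi=\pi_1|\cdots|\pi_l$ of $l\ge2$ disjoint nonempty subsets of $[n]$. The union of the blocks is the ground set $|\pi|$. We have $\tau\le\pi$ when $|\tau|\subseteq|\pi|$ and no block of $\pi$ meets two blocks of $\tau$. An order ideal $\cc$ is \emph{split closed} if, whenever it contains $\pi$ and $\tau_1|\tau_2$ with $\tau_1\cup\tau_2=\pi_1$, it also contains $\tau_1|\tau_2|\pi_2|\cdots|\pi_l$. Its affine variety is
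\[
V_\cc=\Big\{g\in\mathbb{C}^{\cR}:\ E_\emptyset g=1,\ \ E_{|\pi|}\,g=\prod_jE_{\pi_j}g\ \text{ for all }\pi\in\cc\Big\}.
\]
The model $\cm_\cc$ consists of the distributions whose densities lie in $V_\cc$.

\begin{defn}
A \emph{constraint} is a triple $(K,B,\Sigma)$. Here $K\subseteq[n]$ is a nonempty set called the \emph{scope}, $B\subseteq\cR_K$ is a set of forbidden values, and $\Sigma$ is a family of proper subsets of $K$ which contains $\emptyset$ and is closed under taking subsets.
\end{defn}

The family $\Sigma$ lists the parts of the scope whose marginals are to be protected. From now on we fix constraints $(K_i,B_i,\Sigma_i)$ for $i\in[m]$. Different constraints may have the same scope. A cell $x\in\cR$ is \emph{feasible} if $x_{K_i}\notin B_i$ for all $i$.

\begin{defn}
Let $S\subseteq[n]$.
\begin{enumerate}
\item $S$ is \emph{light} if $S\cap K_i\in\Sigma_i$ for all $i$.
\item $S$ is \emph{closed} if, for each $i$, either $S\cap K_i\in\Sigma_i$ or $K_i\subseteq S$.
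\item The \emph{components} of a closed set $S$ are the connected components of the hypergraph on $S$ whose edges are the scopes contained in $S$. A closed set is \emph{connected} if it has exactly one component.
\end{enumerate}
\end{defn}

The sets $\emptyset$ and $[n]$ are closed, and so is any intersection of closed sets. Hence every $A\subseteq[n]$ lies in a smallest closed set $\cl(A)$. A light set is closed, and its components are singletons.

\begin{lemma}\label{lem:closed}
Let $S$ be closed, with components $C_1,\ldots,C_l$. Then each $C_j$ is closed, and the closed subsets of $S$ are exactly the unions $S_1\cup\cdots\cup S_l$ of closed sets $S_j\subseteq C_j$. For every $A\subseteq S$ we have $\cl(A)\cap C_j=\cl(A\cap C_j)$.
\end{lemma}

\begin{proof}
A scope $K_i\not\subseteq S$ meets every subset of $S$ in a member of $\Sigma_i$. A scope $K_i\subseteq S$ lies in one component and is disjoint from the others. It follows that each $C_j$ is closed, and that each union $S_1\cup\cdots\cup S_l$ is closed. Conversely, a closed subset of $S$ is the union of its intersections with the $C_j$. Finally, $\bigcup_j\cl(A\cap C_j)$ is a closed set lying between $A$ and $\cl(A)$, so it equals $\cl(A)$.
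\end{proof}

\begin{defn}\label{def:C}
The \emph{order ideal of the constraints} is the set $\cc$ of all $\pi\in P\Pi_{n,2}$ such that no component of $\cl(|\pi|)$ meets two blocks of $\pi$.
\end{defn}

The symbol $\cc$ has this meaning for the rest of the paper.

\begin{prop}\label{prop:C}
The set $\cc$ is a split closed order ideal. A function $g$ with $E_\emptyset g=1$ lies in $V_\cc$ if and only if
\begin{equation}\label{eq:factor}
E_Sg=\prod_{j=1}^lE_{C_j}g
\end{equation}
for every closed set $S$ with components $C_1,\ldots,C_l$.
\end{prop}

\begin{proof}
Let $\tau\le\pi\in\cc$. Each component of $\cl(|\tau|)$ lies in a component of $\cl(|\pi|)$. It therefore meets at most one block of $\pi$, and so at most one block of $\tau$. Thus $\tau\in\cc$.

Next let $\pi,\tau_1|\tau_2\in\cc$ with $\tau_1\cup\tau_2=\pi_1$. If a component $C$ of $\cl(|\pi|)$ meets $\pi_1$, then Lemma \ref{lem:closed} gives $C=\cl(|\pi|\cap C)=\cl(\pi_1\cap C)$. Hence $C$ lies in a component of $\cl(\pi_1)$, and it cannot meet both $\tau_1$ and $\tau_2$. This shows that $\cc$ is split closed.

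If $l\ge2$ then $C_1|\cdots|C_l\in\cc$, so \eqref{eq:factor} holds on $V_\cc$. Conversely, assume \eqref{eq:factor}, let $\pi\in\cc$, and put $S=\cl(|\pi|)$. Averaging gives $E_Ag=\prod_jE_{A\cap C_j}g$ for every $A\subseteq S$. Applying this to $|\pi|$ and to each block of $\pi$ yields the equation of $\pi$.
\end{proof}

\begin{ex}
For a $k$-CNF formula, $K_i$ is the set of variables of the $i$th clause and $B_i$ consists of its one falsifying assignment. Let $\Sigma_i$ consist of the subsets of size at most $t$, where $2\le t<k$. Then $\cl(A)$ is obtained by repeatedly adding any scope of which more than $t$ variables are already present.

Suppose that any two scopes share fewer than $t$ variables, and let $v\notin K_1$. Then $\cc$ contains $K_1|v$ and every statement $u|u'$ about two variables, but no element of $\cc$ has ground set $K_1$. A graphical model with all pairwise statements is the complete independence model. In a simplicial model, the ground set of each statement is completely independent. So $\cm_\cc$ is of neither type.
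\end{ex}

We will use the Hoeffding decomposition \cite{Hoeffding}. Let $\ch_A$ be the space of functions of $x_A$ whose average over any single coordinate in $A$ is zero. The space of all functions is the orthogonal direct sum of the $\ch_A$. The operator $E_S$ is the identity on $\ch_A$ if $A\subseteq S$ and is zero on $\ch_A$ otherwise. Thus the projection onto $\ch_A$ is $\sum_{A'\subseteq A}(-1)^{\#A-\#A'}E_{A'}$. All norms below are supremum norms or the corresponding operator norms.

\begin{defn}
A \emph{compensator} for a constraint $(K,B,\Sigma)$ is a real linear operator $R$ on the functions on $\cR_K$ such that, for every $g$,
\[
Rg=R(\one_Bg)\qquad\text{and}\qquad E_ARg=E_A(\one_Bg)\quad\text{for all }A\in\Sigma .
\]
The \emph{weight} of the constraint is the least norm of a compensator.
\end{defn}

A compensator takes the mass on $B$ and spreads it over $\cR_K$, with signs allowed, without changing the protected marginals. Multiplication by $\one_B$ is always a compensator, so the weight is defined. If $\Sigma=\{\emptyset\}$, the weight is $\nu(B)$.

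\begin{lemma}\label{lem:weight}
Let $(K,B,\Sigma)$ have weight $w$, and let $k=\#K$.
\begin{enumerate}
\item If $\nu(B\mid X_A=x_A)\le p$ for all $A\in\Sigma$ and all $x_A$, then $w\le3^kp$.
\item If $\nu$ is uniform on $[q]^K$ and $\Sigma$ consists of the sets of size at most $t$, then
\[
w\le b_q(k,t)\,\nu(B),\qquad\text{where}\quad b_q(k,t)=\sum_{j=0}^t\binom kj(q-1)^j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection onto $\bigoplus_{A\in\Sigma}\ch_A$. Since $\Sigma$ is closed under subsets, $E_AQ=E_A$ for all $A\in\Sigma$. So $Rg=Q(\one_Bg)$ is a compensator.

For (1), note that $Q$ is a signed sum of at most $\sum_{A\subseteq K}2^{\#A}=3^k$ operators $E_{A'}$ with $A'\in\Sigma$, and that $\|E_{A'}(\one_Bg)\|\le p\|g\|$.

For (2), identify $[q]$ with $\mathbb{Z}/q\mathbb{Z}$. Then $Q$ projects onto the span of the $b_q(k,t)$ characters that depend on at most $t$ coordinates. Each character has modulus $1$, and each Fourier coefficient of $\one_Bg$ has modulus at most $\nu(B)\|g\|$.
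\end{proof}

Let $w_i$ be the weight of the $i$th constraint, and put
\[
N(i)=\{j\in[m]:K_j\cap K_i\ne\emptyset\},\qquad N_2(i)=\bigcup_{j\in N(i)}N(j).
\]
Note that $i\in N(i)\subseteq N_2(i)$. We can now state the main theorem, whose proof is completed in Section \ref{sec:positive}.

\begin{thm}\label{thm:main}
Suppose that there are numbers $y_1,\ldots,y_m>0$ with
\begin{equation}\label{eq:strong}
w_i\prod_{j\in N_2(i)}(1+y_j)^3\le y_i\qquad\text{for all }i\in[m].
\end{equation}
Then there is a distribution $P\in\cm_\cc$ whose support is the set of all feasible cells, and whose marginal on every light set is that of $\nu$. In particular, this holds if $\#N(i)\le d$ and $9d^2w_i\le1$ for all $i$.
\end{thm}

The last sentence follows by taking $y_i=1/(3d^2)$, since $\#N_2(i)\le d^2$ and $3e<9$.

\section{Signed resampling and the geometry of the model}\label{sec:resampling}

In this section we construct a linear projection that imposes the structural zeros and maps $V_\cc$ to itself. For this it is enough that the weights satisfy the classical condition of the local lemma: for some $y_1,\ldots,y_m>0$,
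\begin{equation}\label{eq:weak}
w_i\prod_{j\in N(i)}(1+y_j)\le y_i\qquad\text{for all }i\in[m].
\end{equation}
This follows from \eqref{eq:strong}. It also holds, with $y_i=1/d$, if $\#N(i)\le d$ and $edw_i\le1$ for all $i$.

Fix compensators $R_i$ of norm $w_i$. We let $R_i$ act on complex functions on $\cR$ through the coordinates in $K_i$, with the other coordinates held fixed. This does not change its norm, which is the largest absolute row sum of its matrix.

\begin{defn}
The \emph{resampling operators} are
\[
T_ig=(1-\one_{B_i})g+R_ig,\qquad T=T_m\cdots T_1 .
\]
\end{defn}

If $\Sigma_i=\{\emptyset\}$ and $R_i$ is the compensator of Lemma \ref{lem:weight}, then $T_i$ is a step of the Moser--Tardos algorithm: when $B_i$ occurs, the variables in $K_i$ are redrawn. In general the matrix of $T_i$ has negative entries. In exchange, we obtain the following invariance.

\begin{lemma}\label{lem:invariant}
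Let $S$ be closed. Then $E_ST_i=T_iE_S$ if $K_i\subseteq S$, and $E_ST_i=E_S$ otherwise. Moreover, $T_i$ maps $V_\cc$ into $V_\cc$.
\end{lemma}

\begin{proof}
If $K_i\subseteq S$, the operators $T_i$ and $E_S$ act on disjoint sets of coordinates, so they commute. Otherwise $S\cap K_i\in\Sigma_i$. By the definition of a compensator, the average of $T_ig-g=R_ig-\one_{B_i}g$ over the coordinates in $K_i\setminus S$ is then zero. This gives $E_ST_i=E_S$.

Let $g\in V_\cc$. Taking $S=\emptyset$ shows that $E_\emptyset T_ig=1$. Now let $S$ be closed with components $C_1,\ldots,C_l$, which are closed as well. If $K_i\not\subseteq S$, then replacing $g$ by $T_ig$ changes no term of \eqref{eq:factor}. If $K_i\subseteq C_1$, say, then
\[
E_ST_ig=T_i\prod_jE_{C_j}g=(T_iE_{C_1}g)\prod_{j>1}E_{C_j}g=\prod_jE_{C_j}T_ig .
\]
Hence $T_ig\in V_\cc$ by Proposition \ref{prop:C}.
\end{proof}

To study the powers of $T$, we expand them according to the times at which a compensator is used.

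\begin{defn}
A \emph{step} is a positive integer $s$. Its \emph{type} is the element $\iota(s)\in[m]$ congruent to $s$ modulo $m$. A \emph{history} is a finite set $H$ of steps. It is \emph{admissible} if for each $s\in H$ with $s>m$ there is an $s'\in H$ with
\[
s-m\le s'<s\qquad\text{and}\qquad\iota(s')\in N(\iota(s)).
\]
For $H\subseteq[mM]$ we put $W_H^M=A_{mM}\cdots A_1$, where $A_s=R_{\iota(s)}$ if $s\in H$, and $A_s$ is multiplication by $1-\one_{B_{\iota(s)}}$ if $s\notin H$.
\end{defn}

Writing $w(H)=\prod_{s\in H}w_{\iota(s)}$, we have
\begin{equation}\label{eq:expand}
T^M=\sum_{H\subseteq[mM]}W_H^M,\qquad\|W_H^M\|\le w(H).
\end{equation}

Call two words in the alphabet $[m]$ equivalent if one is obtained from the other by repeatedly swapping neighboring letters whose scopes are disjoint. An equivalence class is a \emph{heap}, and heaps are multiplied by concatenation. The heap of a history is the class of the word that lists its types in increasing order of the steps.

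\begin{lemma}\label{lem:admissible}
If $H$ is not admissible, then $W_H^M=0$. Distinct admissible histories have distinct heaps.
\end{lemma}

\begin{proof}
Suppose that admissibility fails at a step $s$ of type $i$. Then $s-m\notin H$, so every output of $A_{s-m}$ vanishes wherever $x_{K_i}\in B_i$. Each operator between the steps $s-m$ and $s$ is a multiplication, or acts on coordinates outside $K_i$, so it preserves this property. The operator $A_s=R_i$ then returns zero.

For the second claim, label each step of a history by its type and by its rank among the steps of that type. The heap determines the set of labels, and the relative order of any two labels whose scopes meet. In an admissible history, a step $s$ is the least positive integer of type $\iota(s)$ which exceeds all earlier steps of the history with types in $N(\iota(s))$. Indeed, this is clear if $s\le m$, and for $s>m$ admissibility rules out $s-m$. By induction along one of them, two admissible histories with the same heap give the same step to every label.
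\end{proof}

The next estimate is standard; it is the heap form of the witness tree count in \cite{MT}. We include the proof.

\begin{lemma}\label{lem:heaps}
Let $u_i\ge0$ satisfy $u_i\prod_{j\in N(i)}(1+y_j)\le y_i$ for all $i$. Give each heap the weight $\prod u_i$, taken over its letters with multiplicity. Let $Y(U)$ be the total weight of the heaps with letters in $U\subseteq[m]$, including the empty heap. Then
\[
Y(U)\le(1+y_i)\,Y(U\setminus\{i\})\qquad\text{for all }i\in U.
\]
In particular, $1\le Y(U)<\infty$.
\end{lemma}

\begin{proof}
An \emph{$i$-pyramid} is a heap all of whose words end in $i$. Take a word containing $i$ and mark its last $i$. Moving to the left, mark each letter whose scope meets that of a marked letter to its right. Every $i$ gets marked, and the marked letters form an $i$-pyramid. Each unmarked letter can be moved past all marked letters to its right. So every heap containing $i$ is the product of an $i$-pyramid and a heap without $i$. It now suffices to show that the $i$-pyramids have total weight at most $y_i$.

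Delete the last letter of an $i$-pyramid, and apply this factorization successively for each $j\in N(i)$. We obtain a product of at most one $j$-pyramid for each $j\in N(i)$, followed by a heap with no letter in $N(i)$. This last heap is empty, since otherwise it could be moved past the deleted letter. By induction on $\ell$, the $i$-pyramids with at most $\ell$ letters therefore have total weight at most $u_i\prod_{j\in N(i)}(1+y_j)\le y_i$.
\end{proof}

Let $\cz$ be the space of functions that vanish on every infeasible cell.

\begin{prop}\label{prop:limit}
Assume \eqref{eq:weak}. Then $L=\lim_{M\to\infty}T^M$ exists and is a projection onto $\cz$. It maps $V_\cc$ onto $V_\cc\cap\cz$, and $E_SL=E_S$ for every light set $S$.
\end{prop}

\begin{proof}
By Lemmas \ref{lem:admissible} and \ref{lem:heaps}, only admissible histories contribute to \eqref{eq:expand}, and the sum of $w(H)$ over all admissible histories is finite. Fix $H$ and $g$. Once $H\subseteq[m(M-1)]$, the last $m$ factors of $W_H^M$ multiply by the indicator of the feasible set. From then on, $W_H^Mg$ lies in $\cz$ and does not depend on $M$. By dominated convergence, $T^Mg$ converges to an element of $\cz$. Each $T_i$ fixes $\cz$ pointwise, so $L$ is a projection onto $\cz$. The other claims follow from Lemma \ref{lem:invariant} by passing to the limit.
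\end{proof}

For a closed set $S$, let $F_S$ be the number of cells of $\cR_S$ that satisfy all constraints with scope inside $S$. Let $\mu$ be the M\"obius function of the poset of closed sets.

\begin{thm}\label{thm:smooth}
Assume \eqref{eq:weak}. Then the vanishing ideal of $V_\cc$, together with the coordinates of the infeasible cells, generates a prime ideal. Its variety $V_\cc\cap\cz$ is smooth, and
\[
\dim(V_\cc\cap\cz)=\sum_{C}\ \sum_{S\subseteq C}\mu(S,C)\,F_S ,
\]
where $C$ runs over the connected closed sets and $S$ over the closed subsets of $C$.
\end{thm}

\begin{proof}
We first give coordinates on $V_\cc$, analogous to the free cdf coordinates in \cite[Section 4]{PS}. For closed $S$, put $\cg_S=\bigoplus_{\cl(A)=S}\ch_A$, and write $g^S$ for the component of $g$ in $\cg_S$. Then $E_Sg$ is the sum of the $g^{S'}$ over the closed sets $S'\subseteq S$.

Let $S$ have components $C_1,\ldots,C_l$. By Lemma \ref{lem:closed}, we have $\cg_{S_1\cup\cdots\cup S_l}=\cg_{S_1}\otimes\cdots\otimes\cg_{S_l}$ for closed sets $S_j\subseteq C_j$. So \eqref{eq:factor} says that $g^{S_1\cup\cdots\cup S_l}=\prod_jg^{S_j}$ for all such sets. The components of $S_1\cup\cdots\cup S_l$ are the components of the individual $S_j$. It follows that $g\in V_\cc$ if and only if $g^\emptyset=1$ and each $g^S$ is the product of the $g^C$ over the components $C$ of $S$. Thus $V_\cc$ is isomorphic to the affine space $\bigoplus_C\cg_C$, where $C$ runs over the connected closed sets.

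Let $\rho$ be the restriction of $L$ to $V_\cc$. The pullback $\rho^*$ is an idempotent endomorphism of the domain $\mathbb{C}[V_\cc]$. Its kernel is generated by the differences $\lambda-\lambda\circ L$ for linear forms $\lambda$. Indeed, these lie in the kernel, and $\rho^*a\equiv a$ modulo them for every $a$. Since $L$ is a projection onto $\cz$, these differences are exactly the linear combinations of the infeasible coordinates. The kernel is a prime ideal, which proves the first claim.

The same equations show that the tangent space of $V_\cc\cap\cz$ at a point $g$ is the fixed space of the differential $d\rho_g$. This differential is idempotent, so the dimension of the tangent space is its trace.

To compute the trace, let $a_S$ be the trace of the map $g\mapsto(Lg)^S$ on $\cg_S$. Let $L_S$ be the projection given by Proposition \ref{prop:limit} for the variables in $S$ and the constraints with scope inside $S$, in their original order. Lemma \ref{lem:invariant} gives $E_SL=L_SE_S$. Therefore
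\[
\sum_{S'\subseteq S,\ S'\text{ closed}}a_{S'}=\operatorname{tr}L_S=F_S .
\]
It also shows that $(Lg)^C$ is a linear function of $E_Cg$. On $V_\cc$, the function $E_Cg$ equals $g^C$ plus a polynomial in the coordinates $g^{C'}$ with $C'\subsetneq C$. Hence $d\rho_g$ is block triangular, with trace $\sum_Ca_C$ at every point. An irreducible variety whose tangent spaces all have the same dimension is smooth of that dimension. M\"obius inversion gives the stated formula.
\end{proof}

\section{Distributions with prescribed support}\label{sec:positive}

The constant function $1$ is the density of $\nu$ and lies in $V_\cc$. By Proposition \ref{prop:limit}, the real function $f=L1$ satisfies every equation required in Theorem \ref{thm:main}. It remains to show that $f$ is positive at each feasible cell.

Assume \eqref{eq:strong}, and fix a feasible cell $x$. For a history $H$, put
\[
W(H)=(W_H^M1)(x),
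\]
where $M$ is any integer with $H\subseteq[mM]$. The choice of $M$ does not matter, because any additional factors are indicators equal to $1$ at $x$. We have $W(\emptyset)=1$ and $|W(H)|\le w(H)$, and $f(x)$ is the absolutely convergent sum of $W(H)$ over the admissible histories.

When $m$ is large, the empty history need not dominate this sum. We use instead that the terms factor over distant parts of a history. Call two types $i$ and $j$ \emph{close} if $j\in N_2(i)$, that is, if some scope meets both $K_i$ and $K_j$.

\begin{lemma}\label{lem:product}
If no type occurring in $H_1$ is close to a type occurring in $H_2$, then $W(H_1\cup H_2)=W(H_1)W(H_2)$.
\end{lemma}

\begin{proof}
For $a=1,2$, let $D_a$ be the union of the scopes of the types in $H_a$. No scope meets both $D_1$ and $D_2$, and in particular these sets are disjoint. Each factor of $W^M_{H_1\cup H_2}$ is a multiplication or acts on coordinates in $D_1\cup D_2$. We may therefore fix all other coordinates at their values in $x$.

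A factor whose scope meets $D_a$ now involves only the coordinates in $D_a$. A factor whose scope meets neither set is the identity, since $x$ is feasible. Hence
\[
W(H_1\cup H_2)=\phi_1(x_{D_1})\,\phi_2(x_{D_2}),
\]
where $\phi_a$ is obtained by applying to $1$, in order, the factors whose scopes meet $D_a$.

Repeat this computation for the history $H_1$, keeping the same sets $D_1$ and $D_2$. The function $\phi_1$ is unchanged, while $\phi_2$ becomes a product of indicators equal to $1$ at $x$. So $W(H_1)=\phi_1(x_{D_1})$. In the same way, $W(H_2)=\phi_2(x_{D_2})$.
\end{proof}

\begin{defn}
A \emph{cluster} is a nonempty admissible history whose set of types is connected under the relation of closeness. For $i\in U\subseteq[m]$, let $\Gamma(U,i)$ be the set of clusters whose types lie in $U$ and include $i$. For a cluster $\gamma$, put
\[
N_2(\gamma)=\bigcup_{s\in\gamma}N_2(\iota(s)),\qquad\Lambda(\gamma)=\prod_{j\in N_2(\gamma)}(1+y_j).
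\]
\end{defn}

\begin{lemma}\label{lem:clusters}
For all $i\in U\subseteq[m]$ we have
\[
\sum_{\gamma\in\Gamma(U,i)}w(\gamma)\Lambda(\gamma)\le\frac{y_i}{1+y_i}.
\]
\end{lemma}

\begin{proof}
Put $u_j=w_j\prod_{l\in N_2(j)}(1+y_l)^2$. By \eqref{eq:strong}, Lemma \ref{lem:heaps} applies to these numbers. The heap of a cluster $\gamma$ has weight $u(\gamma)\ge w(\gamma)\Lambda(\gamma)^2$.

Multiply the heap of some $\gamma\in\Gamma(U,i)$ by a heap with letters in $U\setminus N_2(\gamma)$. Among the letters of the product, the types of $\gamma$ form the component of $i$ under closeness. Deleting letters therefore recovers both factors, and Lemma \ref{lem:admissible} then recovers $\gamma$. So these products are distinct heaps containing $i$, and
\[
Y(U)\ge Y(U\setminus\{i\})+\sum_{\gamma\in\Gamma(U,i)}u(\gamma)\,Y(U\setminus N_2(\gamma)).
\]
Repeated use of Lemma \ref{lem:heaps} gives $Y(U\setminus N_2(\gamma))\ge Y(U)/\Lambda(\gamma)$. After dividing by $Y(U)$, we obtain
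\[
\sum_{\gamma\in\Gamma(U,i)}w(\gamma)\Lambda(\gamma)\le1-\frac{Y(U\setminus\{i\})}{Y(U)}\le1-\frac1{1+y_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $U\subseteq[m]$, let $Z(U)$ be the sum of $W(H)$ over the admissible histories with types in $U$. Thus $Z(\emptyset)=1$ and $Z([m])=f(x)$.

Let $i\in U$, and consider such a history in which the type $i$ occurs. Among its types, take the component of $i$ under closeness, and let $\gamma$ be the set of steps with these types. The remaining steps have types in $U\setminus N_2(\gamma)$. Both parts are admissible, because the definition of admissibility only relates steps whose scopes meet. Conversely, the union of any $\gamma\in\Gamma(U,i)$ with any admissible history having types in $U\setminus N_2(\gamma)$ is admissible, and it decomposes in this way. By Lemma \ref{lem:product} and absolute convergence,
\begin{equation}\label{eq:recursion}
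Z(U)=Z(U\setminus\{i\})+\sum_{\gamma\in\Gamma(U,i)}W(\gamma)\,Z(U\setminus N_2(\gamma)).
\end{equation}

We prove by induction on $\#U$ that $Z(U)>0$ and that
\begin{equation}\label{eq:ratio}
Z(U)\ge\frac{Z(U\setminus\{i\})}{1+y_i}\qquad\text{for all }i\in U.
\end{equation}
This is clear for $U=\emptyset$. Let $i\in U$ and $\gamma\in\Gamma(U,i)$. The set $U\setminus N_2(\gamma)$ is obtained from $U\setminus\{i\}$ by removing elements of $N_2(\gamma)$ one at a time. So the induction hypothesis gives
\[
0<Z(U\setminus N_2(\gamma))\le\Lambda(\gamma)\,Z(U\setminus\{i\}).
\]
Substituting this into \eqref{eq:recursion} and using Lemma \ref{lem:clusters}, we find
\[
Z(U)\ge Z(U\setminus\{i\})\Big(1-\sum_{\gamma\in\Gamma(U,i)}w(\gamma)\Lambda(\gamma)\Big)\ge\frac{Z(U\setminus\{i\})}{1+y_i}>0 .
\]
This proves \eqref{eq:ratio}, and hence $f(x)>0$ for every feasible $x$.

By Proposition \ref{prop:limit}, $f$ vanishes on the infeasible cells, lies in $V_\cc$, and satisfies $E_Sf=1$ for every light $S$. Therefore $p_x=f(x)\nu(x)$ defines the required distribution.
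\end{proof}

For complete tables, the model is Zariski dense in its variety because it contains the uniform distribution as a smooth point. The distribution just constructed plays the same role here.

\begin{cor}
Assume \eqref{eq:strong}. Then the densities of the distributions in $\cm_\cc$ whose support is the feasible set are Zariski dense in $V_\cc\cap\cz$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:smooth}, $f$ is a smooth real point of an irreducible variety defined over $\mathbb{R}$. So each real neighborhood of $f$ in this variety is Zariski dense. On a small neighborhood, all feasible coordinates remain positive.
\end{proof}

\section{Simplicial, graphical and general models}\label{sec:models}

We now specialize the main theorem to the familiar classes of models. Throughout this section, each scope meets at most $d$ scopes, itself included.

\subsection{Simplicial models}
The light sets form a simplicial complex, and the variables in each face are completely independent under $P$. This is a condition of the kind studied in \cite{BPS}.

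To obtain the first and third theorems of the introduction, discard any empty events and put
\[
\Sigma_i=\{A\subseteq K_i:\ \nu(B_i\mid X_A=x_A)\le p\text{ for all }x_A\}.
\]
This family contains $\emptyset$, is closed under subsets by averaging, and does not contain $K_i$ because $p<1$. The light sets are exactly the sets $S$ in the first theorem. Lemma \ref{lem:weight}(1) gives $w_i\le3^kp$, so Theorems \ref{thm:main} and \ref{thm:smooth} apply.

For uniform variables, Lemma \ref{lem:weight}(2) gives a condition that involves only the unconditional probabilities.

\begin{cor}\label{cor:uniform}
Let $\nu$ be uniform on $[q]^n$, let every scope have size $k$, and let $0\le t<k$. Suppose that
\[
9d^2\,b_q(k,t)\,\nu(B_i)\le1\qquad\text{for all }i.
\]
Then the feasible set is the support of a distribution that is uniform on every set meeting each scope in at most $t$ variables. In particular, there is an orthogonal array of strength $t$, with repeated rows allowed, whose set of rows is the feasible set.
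\end{cor}

\begin{proof}
The first claim is Theorem \ref{thm:main} combined with Lemma \ref{lem:weight}(2). The conditions in that claim are linear equations and strict inequalities with rational coefficients, so they have a rational solution. Clearing denominators gives the array.
\end{proof}

\begin{ex}
For a $k$-CNF formula with at most $\Delta$ occurrences of each variable, we have $\nu(B_i)=2^{-k}$ and we may take $d=k\Delta$. This gives the second theorem of the introduction. If $0<\alpha<1/2$ and $h$ is the binary entropy function, then $b_2(k,\lfloor\alpha k\rfloor)\le2^{h(\alpha)k}$. So a fraction $\alpha$ of every clause is protected when
\[
\Delta\le\frac{2^{(1-h(\alpha))k/2}}{3k}.
\]
Since $h(1/10)<1/2$, this includes the case stated in the abstract.
\end{ex}

\begin{ex}
Assign random signs to the vertices of a $k$-uniform hypergraph, and let $1\le t<k$. By Hoeffding's inequality, the sum over an edge exceeds
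\[
\lambda=\sqrt{2k\log\big(18d^2\,b_2(k,t)\big)}=O\Big(\sqrt{k\log d+kt\log(ek/t)}\Big)
\]
in absolute value with probability at most $1/(9d^2b_2(k,t))$. Hence there is a random signing whose discrepancy is always at most $\lambda$, and whose signs are independent and fair on every set meeting each edge in at most $t$ vertices.
\end{ex}

Because the marginals are exact, the local lemma can be combined with linearity of expectation at no loss. There is a corresponding statement about the margins of incomplete tables.

\begin{cor}
Assume \eqref{eq:strong}.
\begin{enumerate}
\item Let $\varphi(x)=\sum_S\varphi_S(x_S)$, where the $\varphi_S$ are arbitrary real functions and $S$ runs over the light sets. Then $\varphi(x)\ge E_\emptyset\varphi$ for some feasible cell $x$.
\item The linear map that sends a tensor to its marginals on all light sets has the same rank on tensors supported on the feasible set as on all tensors.
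\end{enumerate}
\end{cor}

\begin{proof}
For (1), the mean of $\varphi$ under $P$ equals its mean under $\nu$. For (2), Proposition \ref{prop:limit} shows that $Lg\in\cz$ has the same light marginals as $g$.
\end{proof}

Part (2) needs only \eqref{eq:weak}. It says that the hierarchical log-linear model of the light sets loses no parameters to the structural zeros.

\subsection{Graphical and general models}
Let $\cd$ be any split closed order ideal. Following \cite{PS}, a set is \emph{connected with respect to $\cd$} if it is not the ground set of an element of $\cd$. For the model of a bidirected graph, these are the sets inducing connected subgraphs \cite[Section 5]{PS}. By protecting every proper subset of each scope, we obtain a local lemma inside any prescribed model.

\begin{cor}\label{cor:general}
Suppose that each scope is connected with respect to $\cd$ and has between $2$ and $k$ elements. Suppose that $\nu(B_i\mid X_A=x_A)\le p$ for every $i$, every proper subset $A\subset K_i$ and every $x_A$. If $3^{k+2}d^2p\le1$, then $\cm_\cd$ contains a distribution whose support is the feasible set and whose one-way marginals are those of $\nu$.
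\end{cor}

\begin{proof}
Let $\Sigma_i$ consist of all proper subsets of $K_i$. Then every set is closed and every singleton is light. Let $\pi\in\cd$. If a scope $K_i\subseteq|\pi|$ met two blocks of $\pi$, then restricting $\pi$ to $K_i$ would give an element of $\cd$ with ground set $K_i$, which is excluded. Hence $\cd\subseteq\cc$, and so $\cm_\cc\subseteq\cm_\cd$. Now apply Theorem \ref{thm:main} and Lemma \ref{lem:weight}(1).
\end{proof}

The conditional hypothesis in Corollary \ref{cor:general} cannot be replaced by a bound on $\nu(B_i)$, however small.

\begin{ex}
Let $A$, $\{v\}$ and $A'$ be disjoint sets of binary variables, with $\#A=\#A'=k-1\ge1$. Consider the two clauses
\[
x_v\vee\bigvee_{u\in A}x_u\qquad\text{and}\qquad\neg x_v\vee\bigvee_{u\in A'}x_u .
\]
Join two variables when they share a clause. The model of this bidirected graph contains the statement $A|A'$. No feasible cell has both $x_A=0$ and $x_{A'}=0$, so every distribution in this model that satisfies the clauses has
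\[
P(X_A=0)\,P(X_{A'}=0)=0 .
\]
Each of these two events contains feasible cells. So no such distribution has the whole feasible set as its support, although $d=2$ and $\nu(B_i)=2^{-k}$. For $k=2$, the variety with these structural zeros is a union of two planes meeting in a line.
\end{ex}

This example explains the closure in Definition \ref{def:C}. When only a fraction of each clause is protected, the closure of $A\cup A'$ contains $v$, and the statement $A|A'$ is not imposed.

\subsection{The dependence on the degree}
Suppose that $\nu$ is uniform on $[q]^n$ and that each constraint forbids one cell of a scope of size $k$. Let $1\le t<k$. Since $b_q(k,t)\le2^kq^t$, Corollary \ref{cor:uniform} applies whenever
\[
9\cdot2^kd^2\le q^{k-t}.
\]
On the other hand, its conclusion can fail when $d=q^{k-t}$. To see this, take a single scope and forbid, by separate constraints, all cells that extend one fixed pattern on $t$ coordinates. That pattern then has probability zero.

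For fixed $k$, the hypothesis is therefore optimal up to a constant and the square on $d$. The square enters only in Section \ref{sec:positive}, where two parts of a history can interact through a scope that meets both. The same scale occurs in approximate counting for $k$-CNF formulas, which is hard at degrees of order $2^{k/2}$ \cite{BGGGS}; see \cite{Achlioptas} for recent work on sampling. We do not know whether Theorem \ref{thm:main} remains true under the condition $dw_i\le c$ for an absolute constant $c>0$.

\end{document}
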